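\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\G{\mathcal{G}}
\def\B{\mathcal{B}}
\def\PL{\mathcal{P}_L}
\def\one{\mathbf{1}}
\def\CL{C_{\mathrm{Lip}}}
\def\TV{\mathrm{TV}}
\def\dd{\,\mathrm{d}}
\allowdisplaybreaks

\title{Transfer Learning for Nonparametric Contextual Dynamic Pricing\\ under Label Shift and Valuation Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

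\begin{document}
\maketitle

\begin{abstract}
A seller who enters a new market seldom meets the demand recorded in the old one. The minimax theory of transfer learning for nonparametric pricing has nevertheless been built on the assumption that the two demands coincide. We let the markets differ through an unknown mechanism acting on consumers' valuations. It may select consumers by valuation (label shift), or also change their valuations at random (valuation shift). Valuations are observed in neither market, and demand may change by a constant amount everywhere. We determine the minimax regret up to logarithmic factors. If the mechanism ignores the covariates and has bounded variation, then over $n_Q$ rounds label shift adds $n_Q^{2/3}$ to the covariate shift rate and valuation shift adds $n_Q^{3/4}$, in every dimension. We also find the rates for mechanisms that depend on any given number of covariates, which extend all the way to arbitrary posterior drift. When the source law is known, the rate $n_Q^{3/4}$ needs no regularity of the mechanism at all. The upper bounds come from an algorithm that fits a separate model at each scale of price and inflates the error of the source estimate by only a logarithmic factor.
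\end{abstract}

\section{Introduction}\label{sec-intro}

Personalized prices are expensive to learn. With $d$ covariates and a Lipschitz revenue function, the minimax regret over $n_Q$ consumers is of order $n_Q^{(d+2)/(d+3)}$ up to logarithms \citep{slivkins}, which is close to linear for moderate $d$. Records from another market offer a way round this. \cite{wang} showed that $n_P$ source observations reduce the regret to
\begin{equation}\label{eq-wang}
 n_Q^{\frac{d+2}{d+3}} \wedge n_Q(\kappa n_P)^{-\frac{1}{d+3+\gamma}},
\end{equation}
where $\gamma$ and $\kappa$ measure how well the source covers covariates and prices. Their result, like that of \cite{cai} for finitely many arms, is about covariate shift: consumers with equal covariates have equal demand in the two markets. They closed by asking how a discrepancy between the demands should be measured, and what can be transferred in its presence.

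One answer is to measure the size of the discrepancy, as \cite{cheung} do for multi-armed bandits. The usual differences between markets are not small, however. A premium outlet attracts people who are willing to pay more. Incomes and taxes rescale valuations, and a competitor caps them. Each of these can move the optimal price by a constant, so that following the source has linear regret. What they have in common is that they act on a consumer through her valuation. The complicated dependence of the valuation on the covariates is inherited from the source.

The simplest mechanism of this kind is label shift, under which the law of the response changes and that of the covariates given the response does not \citep[e.g.][]{saerens,lipton,maity}. Its combination with covariate shift is known as factorizable joint shift \citep[e.g.][]{tasche}. That literature observes the response in the source. In pricing the response is the valuation, and both markets reveal only whether it exceeds a price. Existing work on pricing across markets with different demands instead specifies a demand or random utility model and restricts the differences between its components \citep[e.g.][]{bastani,zhang,chen,bekci}.

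\subsection{List of contributions}

We measure posterior drift by the number of covariates on which its mechanism depends, and place no limit on its size. Table~\ref{tab} shows the results when this number is zero.

Firstly, we prove that knowledge of the source market removes the curse of dimensionality under \emph{every} mechanism that ignores the covariates. Provided that valuations have bounded densities, regret of order $n_Q^{3/4}$ is attainable on any covariate space, with no smoothness in the covariates and no regularity of the mechanism (Theorem~\ref{thm-model}). For label shift of bounded variation the rate is $n_Q^{2/3}$, the cost of learning a single uniform price \citep{kleinberg}.

Secondly, we find the minimax regret with $n_P$ source records (Theorems~\ref{thm-upper} and~\ref{thm-lower}). If the mechanism has bounded variation and depends on $s$ covariates, the rate is
\begin{equation}\label{eq-rate}
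 \mathcal{R}= n_Q^{\frac{d+2}{d+3}} \wedge \Big\{ n_Q^{\frac{d_*+2}{d_*+3}} + n_Q(\kappa n_P)^{-\frac{1}{d+3+\gamma}} \Big\},
 \qquad
 d_*=\begin{cases} s & \text{under label shift},\\ s+1 & \text{under valuation shift}.\end{cases}
\end{equation}
A large source therefore replaces $d$ by $d_*$. Every Lipschitz posterior drift is a valuation shift with $s=d$. To our knowledge, these are the first minimax rates for pricing under either shift.

Thirdly, we show what regularity is needed for (Theorem~\ref{thm-rough}). Without it, label shift is as hard as the most general valuation shift even when the source law is known, and no finite number of purchase records improves on the target-only rate.

Finally, the upper bounds rest on a general result (Proposition~\ref{prop-chain}). The usual bound for contextual bandits involves the number of actions times the entropy of the model. We replace this product by its largest value over the scales of price, where each scale counts only the entropy needed to compare prices at that distance.

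\begin{table}[t]
\centering
\caption{Minimax regret up to logarithms when the mechanism ignores the covariates. Here $\mathsf{T}=n_Q^{(d+2)/(d+3)}$ and $\mathsf{S}=n_Q(\kappa n_P)^{-1/(d+3+\gamma)}$. All rows allow covariate shift.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Mechanism & $n_P$ source records & Source law known\\ \hline
None \citep{wang} & $\mathsf{T}\wedge \mathsf{S}$ & $0$\\
Label shift, bounded variation & $\mathsf{T}\wedge(\mathsf{S}+n_Q^{2/3})$ & $n_Q^{2/3}$\\
Valuation shift, bounded variation & $\mathsf{T}\wedge(\mathsf{S}+n_Q^{3/4})$ & $n_Q^{3/4}$\\
Either shift, no regularity & $\mathsf{T}$ & $n_Q^{3/4}$\\ \hline
\end{tabular}
\end{table}

\subsection{Notation and organization}

The covariate space is $\X=[0,1]^d$ with $d\ge1$, and $B_\X(x,r)$ is the closed $\ell_\infty$-ball in $\X$. We write $[n]=\{1,\dots,n\}$ and $\osc_I u=\sup_I u-\inf_I u$. The total variation of a function $u$ on $[0,1]$ is $\TV(u)$. Ties are broken by a fixed rule. The constants $c,C>0$ may change from line to line. They depend only on $d$ and on the constants $\CL,z_0,\gamma,c_Q,c_\gamma$ and (when it is finite) $\tau$ introduced below.

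Section~\ref{sec-model} sets out the model, Section~\ref{sec-alg} the algorithm and Section~\ref{sec-minimax} the regret bounds. Section~\ref{sec-conclusion} lists open questions. The Appendices contain further comparisons and all proofs.

\section{Problem formulation}\label{sec-model}

A consumer has a covariate $X\in\X$ and a valuation $V\in[0,1]$, and buys at price $p$ if $V\ge p$. Let $D^P(x,p)$ and $D^Q(x,p)$ be the probabilities of a purchase given $X=x$ in the source and the target. The target revenue function is $f(x,p)=pD^Q(x,p)$.

The target consumers $(X_t,V_t)$, $t\in[n_Q]$, are i.i.d.\ with $X_t\sim Q_X$, and $n_Q\ge2$. The seller sees $X_t$, posts $p_t\in[0,1]$ and receives $Y_t=p_t\one\{V_t\ge p_t\}$. She also holds an independent source dataset of $n_P$ i.i.d.\ records
\[
 \big(X_i^P,\;p_i^P,\;\one\{V_i^P\ge p_i^P\}\big).
\]
The pair $(X_i^P,p_i^P)$ has law $\mu$ with covariate marginal $P_X$. Given this pair, a purchase occurs with probability $D^P(X_i^P,p_i^P)$. A policy $\pi$ may use the source data, the past target data, the current covariate and its own randomness. Its regret is
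\[
 R_\pi(n_Q)=\sum_{t=1}^{n_Q}\E\Big\{\max_{p\in[0,1]}f(X_t,p)-f(X_t,p_t)\Big\}.
\]

\begin{assumption}\label{ass-lip}
The functions $D^P$ and $D^Q$ are $\CL$-Lipschitz on $[0,1]^{d+1}$ in the $\ell_\infty$-norm, and vanish at $p=1$.
\end{assumption}

In particular, the source valuation has a conditional density $h^P(v|x)\le \CL$.

\begin{assumption}\label{ass-cover}
There are $\gamma\in[0,\infty)$, $\kappa\in(0,1]$ and $c_Q,c_\gamma>0$ with the following property. For all $x\in\mathrm{supp}(Q_X)$, $r\in(0,1/2]$ and $p\in[r,1-r]$, the ball $B=B_\X(x,r)$ satisfies
\[
 Q_X(B)\ge c_Qr^d,\qquad P_X(B)\ge c_\gamma r^\gamma Q_X(B),\qquad \mu(B\times[p-r,p+r])\ge 2r\kappa P_X(B).
\]
\end{assumption}

These follow the conditions of \cite{wang}, who call $\gamma$ the transfer exponent and $\kappa$ the exploration coefficient. We impose the Lipschitz condition on demand, where they impose it on revenue. Their requirement that the two markets have the same revenue function is replaced by the following.

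\begin{definition}[Valuation shift and label shift]\label{def-shift}
A \emph{mechanism} is a function $k(v,p)=K(v,[p,1])$, where $K$ is a sub-probability kernel on $[0,1]$. It is a \emph{selection} if $k(v,p)=w(v)\one\{v\ge p\}$ for some $w\colon[0,1]\to[0,1]$. Its \emph{variation} is $\sup_p\TV(k(\cdot,p))$.

The target is a \emph{valuation shift} of the source if there are mechanisms $k_x$ such that, for a constant $z_0>0$,
\begin{equation}\label{eq-shift}
 D^Q(x,p)=\frac{1}{Z(x)}\int_0^1k_x(v,p)h^P(v|x)\dd v,\qquad Z(x)=\int_0^1k_x(v,0)h^P(v|x)\dd v\ge z_0.
\end{equation}
It is a \emph{label shift} if every $k_x$ is a selection.
\end{definition}

In words, a consumer with source valuation $v$ enters the target with probability $k_x(v,0)$. She enters and has a new valuation of at least $p$ with probability $k_x(v,p)$. The mechanism is unknown to the seller.

\begin{definition}[Order]\label{def-order}
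The shift has \emph{order} $s\in\{0,\dots,d\}$ if $k_x$ depends only on the first $s$ coordinates of $x$, and $\int_0^1|k_x(v,p)-k_{x'}(v,p)|\dd v\le\CL\|x-x'\|_\infty$ for all $x,x',p$.
\end{definition}

\begin{example}
The following shifts have order zero.
\begin{itemize}
\item If $k$ is a selection and $Q_X(\mathrm{d}x)\propto Z(x)P_X(\mathrm{d}x)$, then $X$ given $V$ has the same law in both markets. This is classical label shift. We allow any other $Q_X$ as well.
\item Let the new valuation be $T(V,\xi)$, where $\xi$ is independent of $(X,V)$ and $T$ is an unknown map that is nondecreasing in $V$. Then $k(\cdot,p)$ is nondecreasing and the variation is at most one. This covers income effects, taste shocks and a competitor with a random price $\xi$, for which $T=V\wedge\xi$.
\end{itemize}
For instance, a competitor with a uniform price turns $D^P=1-p$ into $D^Q=(1-p)^2$, and moves the optimal price from $1/2$ to $1/3$. At the other extreme, any two markets satisfying Assumption~\ref{ass-lip} are related by a valuation shift of order $d$, with $k_x(v,p)=D^Q(x,p)$.
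\end{example}

For $\tau\in[1,\infty]$, let $\mathcal{I}_{\mathrm{val}}(s,\tau)$ be the class of problems satisfying Assumptions~\ref{ass-lip} and~\ref{ass-cover} in which the target is a valuation shift of order $s$ and every $k_x$ has variation at most $\tau$. Let $\mathcal{I}_{\mathrm{lab}}(s,\tau)$ be the corresponding class of label shifts.

\section{Transfer learning algorithm}\label{sec-alg}

We describe the Chained Transfer Pricing (CTP) algorithm for shifts of order zero and a horizon $n$. Higher orders are handled by running it separately on bins of the first $s$ covariates.

The idea is as follows. To compare two distant prices to accuracy $\varepsilon$, the seller needs a detailed model of the mechanism, but few such comparisons are required. Comparisons between nearby prices are numerous, but they involve only the few consumers whose valuations lie between the two prices, so a crude model suffices. CTP therefore fits a different model at each scale of price. It then adds up the fitted revenue differences along a chain of prices.

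\begin{algorithm}[ht]
\caption{Chained Transfer Pricing (CTP)}\label{alg}
\begin{algorithmic}[1]
\Require horizon $n$, depth $L$, finite classes $\G_1,\dots,\G_L$ of functions $\X\times\PL\to[0,1]$
\State $G\leftarrow0$, \ $\alpha\leftarrow 1/(8L)$, \ $\Gamma\leftarrow\max_{j\in[L]}2^j\log(2nL|\G_j|^2)$
\For{epochs $m=1,2,\dots$, stopping after $n$ consumers,}
 \State $\eta\leftarrow\eta_m=64L^{3/2}\sqrt{\Gamma/2^m}$
 \For{each of the next $2^m$ consumers}
  \State Observe $X_t$ and draw a uniform sign $\xi_t$
  \State Draw a block $I_t=I$ with probability $q(X_t,I)$, and otherwise set $I_t=\PL$ \Comment{See \eqref{eq-q}}
  \State Post $b(X_t,I_t)$ if $\xi_t=1$ or $I_t=\PL$, and $b(X_t,I_t^\uparrow)$ otherwise
 \EndFor
 \State $\hat g_j\leftarrow\argmin_{g\in\G_j}\max_{g'\in\G_j}T_j(g,g')$ for each $j\in[L]$ \Comment{See \eqref{eq-T}}
 \State $\hat f(x,p)\leftarrow\sum_{j=1}^L\nabla\hat g_j(x,I^j(p))$ \Comment{See \eqref{eq-nabla}}
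 \State $G(x,p)\leftarrow1\wedge\{\max_{p'\in\PL}\hat f(x,p')-\hat f(x,p)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{A tree of prices.}
Let $\PL=\{i2^{-L}:0\le i<2^L\}$. For $0\le j\le L$, let $\B_j$ be its partition into $2^j$ equal blocks of consecutive prices, and let $I^j(p)\in\B_j$ be the block containing $p$. The parent $I^\uparrow\in\B_{j-1}$ of $I\in\B_j$ has diameter less than $\ell_j=2^{1-j}$.

The function $G(x,p)$ is the current estimate of the revenue lost by posting $p$. Put $G(x,I)=\min_{p\in I}G(x,p)$, and let $b(x,I)$ be a price attaining this minimum. For any function $g$ define
\begin{equation}\label{eq-nabla}
 \nabla g(x,I)=g\big(x,b(x,I)\big)-g\big(x,b(x,I^\uparrow)\big).
\end{equation}

\medskip\noindent\textbf{Exploration.}
For $j\in[L]$ and $I\in\B_j$, set
\begin{equation}\label{eq-q}
 q(x,I)=\frac{1}{L2^j}\cdot\frac{\eta}{\eta+G(x,I)},\qquad \widehat\nabla_t(I)=\frac{2\xi_tY_t\one\{I_t=I\}}{q(X_t,I)}.
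\end{equation}
The probabilities sum to at most one. Given $X_t$ and the past, $\widehat\nabla_t(I)$ has mean $\nabla f(X_t,I)$. This is the inverse gap weighting of \cite{abe} and \cite{foster}, applied at every level of the tree. The use of epochs follows \cite{agarwal} and \cite{simchi}.

\medskip\noindent\textbf{Fitting one scale.}
Two candidates $g,g'\in\G_j$ are compared where they disagree most, after a penalty for blocks that appear unprofitable. Let
\begin{equation}\label{eq-select}
 \big(J(x),\omega(x)\big)\in\argmax_{I\in\B_j,\ \omega=\pm1}\big\{\omega\nabla(g-g')(x,I)-\alpha G(x,I)\big\},
\end{equation}
and, summing over the current epoch, let
\begin{equation}\label{eq-T}
 T_j(g,g')=\frac1{2^m}\sum_t\Big[\omega(X_t)\big\{\nabla g(X_t,J(X_t))-\widehat\nabla_t(J(X_t))\big\}-\frac\alpha2G(X_t,J(X_t))\Big].
\end{equation}
The resulting $\hat g_j$ is a penalized minimum distance estimator in the manner of \cite{yatracos}. Each comparison examines one block per consumer. This keeps the error of the source model from accumulating over the blocks.

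\medskip\noindent\textbf{Candidates built from the source.}
The source enters through an estimate $\hat h(v|x)\in[0,\CL]$ of $h^P$. Given an accuracy $\varepsilon\in(0,1)$, take $L=\lceil\log_2(1/\varepsilon)\rceil$, so that $\ell_j>\varepsilon$ for all $j\in[L]$. Every candidate has the form
\begin{equation}\label{eq-cand}
 g(x,p)=\frac{p\,\tilde A(x,p)}{\tilde A(x,0)\vee z_0},
\end{equation}
where $\tilde A$ is a guess at the integral in \eqref{eq-shift}. We use two constructions.

\emph{Particle classes}, for general mechanisms, have $\varepsilon=n^{-1/4}$. At level $j$, draw $M_j=\lceil\ell_j/\varepsilon^2\rceil$ independent uniform points $U_i\in[0,1]$ before selling begins. A candidate says where the mechanism sends each point, with $-1$ standing for exit:
\begin{equation}\label{eq-particle}
 \tilde A(x,p)=\frac1{M_j}\sum_{i=1}^{M_j}\hat h(U_i|x)\one\{y_i\ge p\},\qquad y\in(\PL\cup\{-1\})^{M_j}.
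\end{equation}
This is Maurey's empirical method \citep{pisier} in the random feature form of \cite{rahimi}.

\emph{Step classes}, for selections of variation at most $\tau<\infty$, have $\varepsilon=n^{-1/3}$. At level $j$, put $\beta_j=\varepsilon/\ell_j$ and $M_j=\lceil4\tau/\beta_j\rceil$, and split $[0,1]$ into $\lceil M_j/\varepsilon\rceil$ equal pieces. The candidates are $\tilde A(x,p)=\int_p^1\tilde w(v)\hat h(v|x)\dd v$. Here $\tilde w$ is constant on each piece, takes values in $(\beta_j/4)\mathbb{Z}\cap[0,1]$ and changes value at most $M_j$ times.

In both constructions $M_j$ roughly halves whenever the number of blocks doubles.

\section{Minimax optimality}\label{sec-minimax}

Our first result treats the source estimate as given. It may come from any method, and \eqref{eq-shift} need only hold approximately.

\begin{theorem}\label{thm-model}
Let $Q_X$ be any distribution on any measurable space, and let $n\ge2$. Suppose that $D^Q(x,\cdot)$ is $\CL$-Lipschitz for every $x$, and fix a measurable $\hat h$ with values in $[0,\CL]$. For a mechanism $k$ and a measurable function $Z$ with values in $[z_0,1]$, put
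\[
 \delta=\E_{X\sim Q_X}\sup_{p\in[0,1]}\Big|\int_0^1k(v,p)\hat h(v|X)\dd v-Z(X)D^Q(X,p)\Big|.
\]
\begin{itemize}
\item[(i)] CTP with particle classes satisfies $R_\pi(n)\le C(n^{3/4}+n\delta)\log^2n$ for every $k$ and $Z$.
\item[(ii)] For $\tau\in[1,\infty)$, CTP with step classes satisfies $R_\pi(n)\le C(n^{2/3}+n\delta)\log^2n$ for every selection $k$ of variation at most $\tau$ and every $Z$.
\end{itemize}
The constant depends only on $\CL$, $z_0$ and, in (ii), $\tau$.
\end{theorem}

The algorithm does not know $\delta$. Under a shift of order zero, $\hat h=h^P$ gives $\delta=0$. The coefficient of $n\delta$ is only logarithmic, which is what allows a sharp rate with estimated $\hat h$.

\begin{remark}[Many sources]\label{rem-many}
Suppose that there are $S$ source estimates $\hat h_1,\dots,\hat h_S$. Part (i) remains true with $\int k\hat h$ replaced by $\sum_{l}\int k_l\hat h_l$, for any mechanisms with $\sum_lk_l(v,0)\le1$, at the cost of a factor $\log^{1/2}(eS)$. It suffices to give each particle in \eqref{eq-particle} a source index as well as a destination. The target may thus be an unknown mixture of polynomially many markets, each shifted in its own way, with no change in the exponent.
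\end{remark}

We now estimate the source from its records. Recall $\mathcal{R}$ from \eqref{eq-rate}, where $d_*=s$ for $\mathcal{I}_{\mathrm{lab}}$ and $d_*=s+1$ for $\mathcal{I}_{\mathrm{val}}$.

\begin{theorem}\label{thm-upper}
Let $0\le s\le d$ and $\tau\in[1,\infty)$, and let $\mathcal{I}$ be $\mathcal{I}_{\mathrm{lab}}(s,\tau)$ or $\mathcal{I}_{\mathrm{val}}(s,\tau)$. There is a policy $\pi$, depending on $n_Q$, $n_P$ and the class, such that
\[
 \sup_{\mathcal{I}}R_\pi(n_Q)\le C\,\mathcal{R}\log^3(n_Q+n_P).
\]
\end{theorem}

For the lower bounds we assume that $\CL\ge4$, $z_0\le1/2$, $c_Q\le1$ and $c_\gamma\le1/4$.

\begin{theorem}\label{thm-lower}
For each class in Theorem~\ref{thm-upper},
\[
 \inf_\pi\sup_{\mathcal{I}}R_\pi(n_Q)\ge c\,\mathcal{R}.
\]
If $d_*\le d$, the lower bound $c\,n_Q^{(d_*+2)/(d_*+3)}$ holds even when the seller is told the source law. For valuation shift it holds even if every consumer enters and every $k_x(\cdot,p)$ is nondecreasing.
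\end{theorem}

Theorems~\ref{thm-upper} and~\ref{thm-lower} exhibit three regimes when $d_*<d$. For $\kappa n_P\le n_Q^{(d+3+\gamma)/(d+3)}$ the source does not improve the rate. From there up to $\kappa n_P=n_Q^{(d+3+\gamma)/(d_*+3)}$ the rate is \eqref{eq-wang}, so an unknown drift of constant size costs at most logarithms. Beyond that point the regret is that of a target-only problem with $d_*$ covariates.

The extra covariate under valuation shift has a simple origin. A mechanism can turn each of about $1/\varepsilon$ orthogonal oscillations of the source density into a revenue peak of height $\varepsilon$, at a price of its choice. It thereby sets separate problems for $1/\varepsilon$ groups of consumers without looking at their covariates. One Lipschitz covariate creates the same number of groups. Theorem~\ref{thm-model}(i) says that no mechanism can do substantially more harm.

We conclude with mechanisms of unbounded variation.

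\begin{theorem}\label{thm-rough}
Let $\mathcal{I}$ be $\mathcal{I}_{\mathrm{lab}}(0,\infty)$ or $\mathcal{I}_{\mathrm{val}}(0,\infty)$.
\begin{itemize}
\item[(i)] If the seller is told the source law, then $c\,n_Q^{3/4}\le\inf_\pi\sup_{\mathcal{I}}R_\pi(n_Q)\le Cn_Q^{3/4}\log^2n_Q$.
\item[(ii)] If she has only the source records, then $\inf_\pi\sup_{\mathcal{I}}R_\pi(n_Q)\ge c\,n_Q^{(d+2)/(d+3)}$ for every finite $n_P$. This holds even if she is told the mechanism.
\end{itemize}
Both lower bounds hold under classical label shift.
\end{theorem}

Thus bounded variation is not needed to learn a mechanism at a dimension-free rate. Its role is to stop the mechanism from exposing features of the source that purchase records cannot resolve.

\section{Conclusion}\label{sec-conclusion}

We have found the minimax regret, up to logarithms, for transfer between markets that differ through an unknown mechanism acting on valuations. The rate depends on how many covariates the mechanism uses, and on whether it only selects consumers or also changes their valuations. A small difference in demand is not required.

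Several questions remain. CTP searches classes of exponential size, and we do not know whether its guarantees can be attained in polynomial time. The policy in Theorem~\ref{thm-upper} is tuned to the class, including the type of shift and the covariates it depends on, and the cost of adapting to these is open. We have also treated a finite $\tau$ as a constant. Letting it grow with the sample sizes would connect Theorem~\ref{thm-upper} to Theorem~\ref{thm-rough}(ii).

\appendix
\section*{Appendices}

Appendix~\ref{app-compare} relates our bounds to general results on contextual bandits. Appendix~\ref{app-upper} proves the upper bounds and Appendix~\ref{app-lower} the lower bounds.

\section{Comparisons with general regret bounds}\label{app-compare}

Logarithmic factors are ignored in this appendix.
\begin{itemize}
\item Exp4 \citep{auer}, run with $1/\varepsilon$ prices and one $\varepsilon$-accurate class of log-cardinality $H$, gives $n\varepsilon+\sqrt{nH/\varepsilon}$. Our classes $\G_1$ have $H=\varepsilon^{-1}$ for selections and $H=\varepsilon^{-2}$ for general mechanisms. This route gives $n^{3/4}$ and $n^{4/5}$, in place of $n^{2/3}$ and $n^{3/4}$.
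\item The bounds for regression-based algorithms multiply a misspecification error by the square root of the number of actions \citep{foster}. Those for linear bandits multiply it by the square root of the dimension, which cannot be avoided in general \citep{lattimore}. Both factors would be polynomial in $n$ here, and would spoil the source term in \eqref{eq-rate}.
\item \cite{majzoubi} use trees over a continuous action set for computational efficiency. \cite{cesa} and \cite{eldowa} obtain faster rates by chaining, and the bound of the latter is the closest in form to Proposition~\ref{prop-chain}. Their gains rely on feedback that reveals loss differences between nearby actions, and their classes grow with the depth. Here the difference between nearby prices is as noisy as any other, and the gain comes from classes that shrink with the depth.
\item The exponent $3/4$ also arises for norm-bounded linear rewards with a fixed number of actions \citep{abe}. In Theorem~\ref{thm-model}(i) it holds with a continuum of prices.
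\end{itemize}

\section{Proofs of Theorems~\ref{thm-model} and~\ref{thm-upper}}\label{app-upper}

The auxiliary results are in Appendix~\ref{app-upper-aux}. We use Bernstein's inequality in the following form. The average $\bar W$ of $M$ i.i.d.\ variables with $|W|\le B$ and variance at most $\sigma^2$ satisfies
\begin{equation}\label{eq-bern}
 \P\big\{|\bar W-\E W|>\sqrt{2\sigma^2\lambda/M}+B\lambda/M\big\}\le2e^{-\lambda},\qquad\lambda>0.
\end{equation}
By a union bound and integration, the largest deviation among at most $4^L$ such averages has expectation at most $CL(\sigma/\sqrt M+B/M)$.

\subsection{Proof of Theorem~\ref{thm-model}}

\begin{proof}
By Proposition~\ref{prop-chain}, it is enough to bound $\Gamma$ and the errors $\delta_j$ in \eqref{eq-deltaj}. Write
\[
 A(x,p)=Z(x)D^Q(x,p),\qquad \hat A(x,p)=\int_0^1k(v,p)\hat h(v|x)\dd v,\qquad \delta(x)=\sup_p|\hat A-A|(x,p).
\]

\noindent\textbf{Step 1. Removing the normalization.}
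Fix $j$ and $x$, and consider a candidate \eqref{eq-cand}. It takes values in $[0,1]$, because $\tilde A$ is nonnegative and nonincreasing in $p$. Put
\[
 e_0=\max_{p\in\PL}|\tilde A-A|(x,p),\qquad e_1=\max_{I\in\B_{j-1}}\osc_I(\tilde A-A)(x,\cdot),\qquad \tilde Z=\tilde A(x,0)\vee z_0.
\]
As $A(x,0)=Z(x)\ge z_0$, we have $|\tilde Z-Z|\le e_0$. Moreover,
\[
 g-f=\frac{p(\tilde A-A)}{\tilde Z}+f\,\frac{Z-\tilde Z}{\tilde Z},
\]
and $f$ is $(1+\CL)$-Lipschitz in $p$. Therefore
\begin{equation}\label{eq-norm}
 \max_{I\in\B_{j-1}}\osc_I(g-f)(x,\cdot)\le\frac{e_1+(2+\CL)\ell_je_0}{z_0}.
\end{equation}

\noindent\textbf{Step 2. Particle classes.}
For the analysis, choose the $y_i$ independently given the $U_i$. Draw a point from $K(U_i,\cdot)$ and round it down to $\PL$, and with the remaining probability set $y_i=-1$. Then $\E\tilde A(x,p)=\hat A(x,p)$ for $p\in\PL$.

Let $p<p'$ belong to one block of $\B_{j-1}$. The difference $\tilde A(x,p)-\tilde A(x,p')$ is an average of $M_j$ i.i.d.\ variables in $[0,\CL]$. Their mean is
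\[
 \hat A(x,p)-\hat A(x,p')\le\CL\ell_j+2\delta(x),
\]
so their variance is at most $C\{\ell_j+\delta(x)\}$. There are at most $4^L$ such pairs. Using $M_j\ge\ell_j/\varepsilon^2$ and $\ell_j>\varepsilon$, we obtain
\[
 \E e_1\le2\delta(x)+CL\Big\{\varepsilon\sqrt{1+\delta(x)/\ell_j}+\varepsilon^2/\ell_j\Big\}\le CL\{\varepsilon+\delta(x)\}.
\]
The same argument for single prices, with variance at most $\CL^2$, gives
\[
 \ell_j\E e_0\le\delta(x)+CL\ell_j/\sqrt{M_j}\le\delta(x)+CL\varepsilon.
\]
The law of $(U_i,y_i)$ does not depend on $x$. We may therefore integrate \eqref{eq-norm} over $x$, and bound the minimum over $\G_j$ by the average over $y$. This gives $\E\delta_j\le CL(\varepsilon+\delta)$, where the expectation is over the $U_i$.

Next, $\log|\G_j|\le M_j\log(2^L+1)$ and $M_j\le2\ell_j/\varepsilon^2$. Since $2^j\ell_j=2$, we get $\Gamma\le C\varepsilon^{-2}\log n$. Proposition~\ref{prop-chain}, applied given the $U_i$, yields
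\[
 R_\pi(n)\le C\big(n\varepsilon+n\delta+\sqrt n/\varepsilon\big)\log^2n.
\]
With $\varepsilon=n^{-1/4}$ this is (i).

For Remark~\ref{rem-many}, draw the source index $l$ and the destination jointly from $K_l(U_i,\cdot)$, and use $\hat h_l(U_i|x)$ in \eqref{eq-particle}. The summands still lie in $[0,\CL]$ and have the required means. The only change is that $\log|\G_j|\le M_j\log(S2^L+1)$.

\medskip\noindent\textbf{Step 3. Step classes.}
Here $w=k(\cdot,0)$ has $\TV(w)\le\tau$. We construct $\tilde w$ on the pieces from left to right. On the first piece, take the value of $w$ at the left endpoint, rounded down to a multiple of $\beta_j/4$. On each later piece, keep the previous value if it is within $\beta_j/2$ of $w$ at the left endpoint. Otherwise reset it as on the first piece.

Between consecutive resets $w$ moves by more than $\beta_j/4$. There are thus at most $M_j$ resets, and $\tilde w$ is a candidate. At most $M_j$ pieces have $\osc w>\beta_j/2$, and their total length is at most $\varepsilon$. On the other pieces $|\tilde w-w|\le\beta_j$. Hence
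\[
 \int_p^{p'}|\tilde w-w|\dd v\le\beta_j(p'-p)+\varepsilon\qquad\text{for all }p\le p'.
\]
Since $\beta_j\ell_j=\varepsilon$, both $e_1$ and $\ell_je_0$ are at most $2\CL\varepsilon+2\delta(x)$. By \eqref{eq-norm}, $\delta_j\le C(\varepsilon+\delta)$.

Counting the positions and values of the steps gives $\log|\G_j|\le CM_j\log n\le C(\ell_j/\varepsilon)\log n$. Thus $\Gamma\le C\varepsilon^{-1}\log n$, and
\[
 R_\pi(n)\le C\big(n\varepsilon+n\delta+\sqrt{n/\varepsilon}\big)\log^2n.
\]
With $\varepsilon=n^{-1/3}$ this is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-upper}}

\begin{proof}
For rewards in $[0,1]$ with a Lipschitz mean on $[0,1]^{d+1}$, the contextual zooming algorithm of \cite{slivkins} has regret at most $Cn_Q^{(d+2)/(d+3)}\log n_Q$. We use it when the first term attains the minimum in \eqref{eq-rate}. In the other case $\kappa n_P\ge1$, and we take $\hat D$ and $\hat h$ from Lemma~\ref{lem-source}.

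Let $N=\lfloor n_Q^{1/(d_*+3)}\rfloor$ and $n=2\vee\lceil n_Q/N^s\rceil$. Split each of the first $s$ coordinates into $N$ equal parts, giving $N^s$ bins. In each bin run CTP with horizon $n$, and restart it after every $n$ consumers from that bin. Use step classes for label shift and particle classes for valuation shift. There are at most $2N^s$ runs, and $N^sn\le2n_Q$.

Fix a bin, and let $k$ be the mechanism at one of its points. The function $(\hat D-D^P)(x,\cdot)$ is Lipschitz and vanishes at $0$ and $1$. Integration by parts, \eqref{eq-shift} and Definition~\ref{def-order} give, for $x$ in the bin,
\begin{align*}
 \Big|\int k\hat h\dd v-Z(x)D^Q(x,p)\Big|
 &\le\Big|\int k(\hat h-h^P)\dd v\Big|+\int|k-k_x|h^P\dd v\\
 &\le\tau\sup_v|\hat D-D^P|(x,v)+\CL^2/N.
\end{align*}
Condition on the source data and on the sequence of bins visited. The consumers within each run are then i.i.d., and Theorem~\ref{thm-model} applies. It also bounds an unfinished run, since the regret in each round is nonnegative. In both parts of that theorem the leading term is $n\cdot n^{-1/(d_*-s+3)}$, which is at most $n/N$ because $n\ge N^{d_*-s+3}$. Summing over runs and using Lemma~\ref{lem-source}, we obtain
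\[
 R_\pi(n_Q)\le Cn_Q\Big\{N^{-1}+(\kappa n_P)^{-\frac1{d+3+\gamma}}\Big\}\log^3(n_Q+n_P).\qedhere
\]
\end{proof}

\subsection{Auxiliary results}\label{app-upper-aux}

\begin{proposition}\label{prop-chain}
Let the target consumers be i.i.d.\ with any distribution. For fixed classes $\G_1,\dots,\G_L$, put
\begin{equation}\label{eq-deltaj}
 \delta_j=\min_{g\in\G_j}\E\max_{I\in\B_{j-1}}\osc_I(g-f)(X,\cdot).
\end{equation}
With $\Gamma$ as in Algorithm~\ref{alg} and an absolute constant $C$, CTP satisfies
\[
 R_\pi(n)\le n2^{-L}+12n\sum_{j=1}^L\delta_j+CL^{3/2}\sqrt{n\Gamma}.
\]
\end{proposition}

\begin{proof}
In Steps 1--3, fix a completed epoch $m$ with $\eta=\eta_m\le1$, and condition on the earlier epochs. Then $G$, $b$ and $q$ are fixed, and the rounds of the epoch are i.i.d. We write $\E_X$ for integration over a fresh $X\sim Q_X$.

\medskip\noindent\textbf{Step 1. Concentration of the comparisons.}
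Fix $j$ and $g,g'\in\G_j$. Let $W$ be a summand in \eqref{eq-T}, and put $\bar G=\E_XG(X,J(X))$ and $B=8L2^j/\eta$. As $0\le G\le1$, we have $1/q\le2L2^j/\eta$ on $\B_j$. Also, $\widehat\nabla_t(I)$ is bounded by $2/q$ and has conditional second moment at most $4/q$. Since $|W|\le2+|\widehat\nabla_t(J(X_t))|$, it follows that
\[
 |W|\le B,\qquad \E W^2\le16\,\E_X\frac1{q(X,J(X))}=2B(\eta+\bar G).
\]
Take $\lambda=\log(2nL|\G_j|^2)$ in \eqref{eq-bern}, and let $y=B\lambda/2^m$. Because $\eta^2=64L\Gamma/(\alpha^22^m)$, we have $y\le\alpha^2\eta/8$. Thus, with probability at least $1-2e^{-\lambda}$,
\[
 |T_j-\E T_j|\le2\sqrt{y(\eta+\bar G)}+y\le\frac\alpha2(\eta+\bar G)+\frac{3y}\alpha\le\frac\alpha2\bar G+\alpha\eta.
\]
The mean is $\E T_j=\E_X[\omega\nabla(g-f)(X,J)]-\alpha\bar G/2$. By a union bound, with probability at least $1-1/n$, all $j$ and all $g,g'\in\G_j$ satisfy
\begin{equation}\label{eq-sandwich}
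 \E_X\big[\omega\nabla(g-f)(X,J)-\alpha G(X,J)\big]-\alpha\eta\le T_j(g,g')\le\E_X\big[\omega\nabla(g-f)(X,J)\big]+\alpha\eta.
\end{equation}
We work on this event in Steps 2 and 3.

\medskip\noindent\textbf{Step 2. Accuracy at one scale.}
Let $g^*$ attain the minimum in \eqref{eq-deltaj}. Both prices in \eqref{eq-nabla} lie in $I^\uparrow$, so
\begin{equation}\label{eq-gstar}
 \E_X\max_{I\in\B_j}|\nabla(g^*-f)(X,I)|\le\delta_j.
\end{equation}
The definition of $\hat g_j$ and the upper bound in \eqref{eq-sandwich} give
\[
 T_j(\hat g_j,g^*)\le\max_{g'}T_j(g^*,g')\le\delta_j+\alpha\eta.
\]
Now apply the lower bound in \eqref{eq-sandwich} to the pair $(\hat g_j,g^*)$, and replace $f$ by $g^*$ using \eqref{eq-gstar}. By the choice \eqref{eq-select} of $(J,\omega)$,
\[
 \E_X\max_{I\in\B_j}\big\{|\nabla(\hat g_j-g^*)(X,I)|-\alpha G(X,I)\big\}\le2\delta_j+2\alpha\eta.
\]
Define $H_j(x)=\max_{I\in\B_j}\{|\nabla(\hat g_j-f)(x,I)|-\alpha G(x,I)\}$. It is nonnegative, since some block has $G(x,I)=0$. A further use of \eqref{eq-gstar} gives $\E_XH_j\le3\delta_j+2\alpha\eta$. With $H=\sum_jH_j$ and $\bar\delta=\sum_j\delta_j$, we conclude that
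\begin{equation}\label{eq-H}
 \E_XH\le3\bar\delta+\eta/4.
\end{equation}

\medskip\noindent\textbf{Step 3. Combining the scales.}
Let $\Delta(x,p)=\max_{\PL}f(x,\cdot)-f(x,p)$ be the true gap on the grid. We measure the quality of the function $G$ used in epoch $m$ by
\[
 E_m(x)=\max_{p\in\PL}\max\{\Delta(x,p)-2G(x,p),\ G(x,p)-2\Delta(x,p)\}\in[0,1].
\]
Fix $x$ and drop it from the notation. The sum $\sum_j\nabla f(I^j(p))$ telescopes to $f(p)-f(b(\PL))$. Since $G(I^j(p))\le G(p)$ and $L\alpha=1/8$,
\[
 \big|\hat f(p)-f(p)+f(b(\PL))\big|\le\frac{G(p)}8+H\le\frac{\Delta(p)}4+\zeta,\qquad\text{where }\zeta=\frac{E_m}8+H.
\]
Put $\tilde G=\max\hat f-\hat f$. Applying the last display at $p$ and at a maximizer of $f$ gives
\[
 \Delta(p)\le\tilde G(p)+\Delta(p)/4+2\zeta,\qquad\text{so}\qquad \Delta(p)\le\tfrac43\tilde G(p)+\tfrac83\zeta.
\]
Applying it at $p$ and at a maximizer $\hat p$ of $\hat f$ gives
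\[
 \tilde G(p)\le\Delta(p)-\Delta(\hat p)+\{\Delta(p)+\Delta(\hat p)\}/4+2\zeta\le\tfrac54\Delta(p)+2\zeta.
\]
As $\Delta\le1$, both bounds remain true for the updated function $1\wedge\tilde G$. Therefore
\begin{equation}\label{eq-contract}
 E_{m+1}(x)\le\tfrac83\zeta=\tfrac13E_m(x)+\tfrac83H(x).
\end{equation}

\medskip\noindent\textbf{Step 4. Summing the regret.}
Let $\bar E_m$ be the expectation of $E_m(X)$ over $X$ and the data. For a completed epoch with $\eta_m\le1$, \eqref{eq-H} and \eqref{eq-contract} give
\[
 \bar E_{m+1}\le\tfrac13\bar E_m+8\bar\delta+\tfrac23\eta_m+1/n\le\tfrac13\bar E_m+8\bar\delta+\eta_m.
\]
The final bound is trivial when $\eta_m>1$. We have $\bar E_1\le1\le\eta_1$ and $\eta_m=\sqrt2\,\eta_{m+1}$. By induction, $\bar E_m\le3\eta_m+12\bar\delta$.

Since $G(x,I^\uparrow)\le G(x,I)$ and $G(x,\PL)=0$, a round in epoch $m$ satisfies
\[
 \E G(X_t,p_t)\le\E\sum_{j=1}^L\sum_{I\in\B_j}q(X_t,I)G(X_t,I)\le\eta_m.
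\]
Hence $\E\Delta(X_t,p_t)\le2\eta_m+\bar E_m\le5\eta_m+12\bar\delta$. Rounding a price down to $\PL$ loses at most $2^{-L}$, because demand is nonincreasing. Finally, every epoch that is started has $2^m\le n+1$, so $\sum_m2^m\eta_m\le CL^{3/2}\sqrt{n\Gamma}$.
\end{proof}

\begin{lemma}\label{lem-source}
Let Assumptions~\ref{ass-lip} and~\ref{ass-cover} hold and let $\kappa n_P\ge1$. From the source records one can construct a conditional density $\hat h(v|x)\le\CL$ such that $\hat D(x,p)=\int_p^1\hat h(v|x)\dd v$ satisfies, for every $x\in\mathrm{supp}(Q_X)$,
\[
 \E\sup_p|\hat D-D^P|(x,p)\le C(\kappa n_P)^{-\frac1{d+3+\gamma}}\log^{1/2}(2n_P).
\]
\end{lemma}

\begin{proof}
Let $1/r=2\lceil(\kappa n_P)^{1/(d+3+\gamma)}\rceil$ and $v_i=(2i-1)r$ for $i\in[1/(2r)]$. Let $\bar D_i$ be the fraction of purchases among the records in the window $B_\X(x,r)\times[v_i-r,v_i+r]$, or zero if there are none. Put $e=\max_i|\bar D_i-D^P(x,v_i)|$.

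By Assumption~\ref{ass-cover}, each window has expected count at least $2c_\gamma c_Q\kappa n_Pr^{d+1+\gamma}\ge cr^{-2}$. By Chernoff's bound, the probability that some count is below half its mean is at most $r^{-1}\exp(-cr^{-2}/8)\le Cr$. Outside this event, condition on the source covariates and prices. Each $\bar D_i$ has bias at most $\CL r$, and by Hoeffding's lemma it is sub-Gaussian with scale $Cr$. Hence $\E e\le Cr\log^{1/2}(1/r)$.

The function $p\mapsto\min_i\{\bar D_i+\CL(v_i-p)_+\}$ is nonincreasing and $\CL$-Lipschitz. It is at least $D^P(x,p)-e$. Taking the $v_i$ nearest to $p$ shows that it is at most $D^P(x,p)+e+2\CL r$. Define $\hat D(x,p)$ by clipping it between $(1-\CL p)_+$ and $1\wedge\CL(1-p)$. The function $D^P(x,\cdot)$ lies between these envelopes, so clipping does not increase the error. The result is nonincreasing and $\CL$-Lipschitz, and runs from $1$ to $0$. Take $\hat h=-\partial_p\hat D$.
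\end{proof}

\section{Proofs of Theorems~\ref{thm-lower} and~\ref{thm-rough}}\label{app-lower}

All the lower bounds use one family of target demands. As in \cite{kleinberg}, small peaks are hidden on a flat revenue curve. The proofs differ in how this family is produced from a source. The auxiliary results are in Appendix~\ref{app-lower-aux}.

Let $Q_X$ be uniform, and define
\[
 D_0(p)=\begin{cases}1-p,&0\le p\le1/2,\\ 1/(4p),&1/2\le p\le3/4,\\ 4(1-p)/3,&3/4\le p\le1,\end{cases}
 \qquad u(p)=1-D_0(p).
\]
The map $u$ is a bijection of $[0,1]$ with slope in $[4/9,4/3]$. We have $pD_0(p)\le1/4$, with equality when $u(p)\in[1/2,2/3]$.

Fix integers $N\ge2$ and $0\le d'\le d$, and put $a=1/(400dN)$. Define
\begin{align*}
 \varphi_i(u)&=\Big(1-24N\Big|u-\frac12-\frac{2i-1}{24N}\Big|\Big)_+,&&i\in[2N],\\
 \psi_i(t)&=1\wedge\Big(2-8N\Big|t-\frac{2i-1}{2N}\Big|\Big)_+,&&i\in[N].
\end{align*}
The supports of the $\varphi_i$ tile $[1/2,2/3]$, and their right derivatives satisfy $a|\varphi_i'|\le0.06$. For a cell index $z\in[N]^{d'}$ let $\chi_z(x)=\prod_{l\le d'}\psi_{z_l}(x_l)$. When $d'=0$ there is one cell and $\chi\equiv1$. The $\chi_z$ are $8dN$-Lipschitz and have disjoint supports of volume at most $N^{-d'}$. The sets $\{\chi_z=1\}$ have total volume at least $4^{-d}$.

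Let $\Theta$ be the set of maps $\theta\colon[N]^{d'}\to[2N]$ that are injective in the last coordinate of $z$ whenever the others are fixed. For $d'=0$ this means $\Theta=[2N]$. Set
\[
 D_\theta(x,p)=D_0(p)+a\sum_z\chi_z(x)\varphi_{\theta_z}(u(p))=\int_{u(p)}^1\rho_\theta(x,u)\dd u,\qquad
 \rho_\theta=1-a\sum_z\chi_z\varphi'_{\theta_z}.
\]
Each $D_\theta$ is $2$-Lipschitz and decreases in $p$ from $1$ to $0$. Except in Step 1 below, $\mu$ is uniform on $[0,1]^{d+1}$, so that Assumption~\ref{ass-cover} holds.

\subsection{Proof of Theorem~\ref{thm-lower}}

\begin{proof}
\textbf{Step 1. The cost of estimating the source.}
This step recovers the lower bound \eqref{eq-wang} within the purchase model. Take $d'=d$ and $D^P=D^Q=D_\theta$, with
\[
 N=2\vee\big\lceil n_Q^{1/(d+3)}\big\rceil\vee\big\lceil(\kappa n_P)^{1/(d+3+\gamma)}\big\rceil.
\]
The mechanism is the selection $w\equiv1$, which has variation one.

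Let $P_X$ have density $N^{-\gamma}$ on the supports of the $\chi_z$. On their complement $O$ let it have a constant density, which is then at least one. A ball $B$ of radius $r\le1/N$ has $P_X(B)\ge r^\gamma Q_X(B)$. If $r>1/N$, the projection of $B$ on the first coordinate has length at least $1/N$, and all the $\psi_i$ vanish on at least a quarter of it. Hence $P_X(B)\ge Q_X(B\cap O)\ge Q_X(B)/4$. Let the source price be independent of the covariate, with density $2-\kappa$ on $[0,1/2)$ and $\kappa$ on $[1/2,1]$. Then Assumption~\ref{ass-cover} holds.

A peak occupies a price interval of length at most $1/N$ inside $[1/2,3/4]$. By \eqref{eq-kl}, removing the peak of one cell changes the law of the source data by a Kullback--Leibler divergence of at most
\[
 5a^2\kappa n_PN^{-(d+1+\gamma)}\le1/20.
\]
Lemma~\ref{lem-peak} gives regret at least $cn_Q/N$, which is of order \eqref{eq-wang}.

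\medskip\noindent\textbf{Step 2. The cost of label shift.}
Take $d'=s$, $N=2\vee\lceil n_Q^{1/(s+3)}\rceil$, $D^P=D_0$ and
\[
 w_x(v)=\rho_\theta(x,u(v))/2.
\]
Then $Z=1/2$ and $D^Q=D_\theta$. The variation is at most $\TV(w_x)+\sup w_x\le0.12+0.53<1$. As $\int|\varphi_i'(u(v))|\dd v\le9/2$, the map $x\mapsto w_x$ is Lipschitz into $L^1[0,1]$ with constant $18adN\le1$. The problem therefore belongs to $\mathcal{I}_{\mathrm{lab}}(s,1)$. The source does not depend on $\theta$. Lemma~\ref{lem-peak} gives regret at least $cn_Q^{(s+2)/(s+3)}$, even when the source law is known.

\medskip\noindent\textbf{Step 3. The cost of valuation shift.}
Suppose that $s\le d-1$. Take $d'=s+1$ and $N=2\vee\lceil n_Q^{1/(s+4)}\rceil$. Write $z=(z',i)$ with $z'\in[N]^s$, so that $\chi_z(x)=\chi_{z'}(x)\psi_i(x_{s+1})$. With $e_i(v)=\cos\{2\pi(N+i)v\}$, define the source by
\[
 h^P(v|x)=1+\frac12\sum_{i=1}^N\psi_i(x_{s+1})e_i(v).
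\]
It does not depend on $\theta$. Since $|\int_p^1e_i|\le1/(2\pi N)$, the function $D^P$ is $1$-Lipschitz in $x$. It is also $(3/2)$-Lipschitz in $p$.

Writing $u=u(p)$, define
\[
 k_x(v,p)=1-u+\Big(v-\frac12\Big)u(1-u)+4a\sum_{z',i}\chi_{z'}(x)e_i(v)\varphi_{\theta_{z',i}}(u).
\]
By injectivity, at most one term of the sum is nonzero at any point. We check three properties.
\begin{itemize}
\item We have $k_x(v,0)=1$, $k_x(v,1)=0$ and $\partial_uk_x\le-1+1/2+0.24<0$. So $k_x$ is a mechanism under which every consumer enters.
\item On $u\in[1/2,2/3]$ we have $\partial_vk_x\ge2/9-16\pi aN>0$. Elsewhere $\partial_vk_x=u(1-u)\ge0$. So $k_x(\cdot,p)$ is nondecreasing and the variation is at most one.
\item The function $k_x(v,p)$ depends on $x$ only through the first $s$ coordinates, with Lipschitz constant at most $32adN\le1$.
\end{itemize}
The functions $1$, $v-1/2$, $e_1,\dots,e_N$ are orthogonal on $[0,1]$, and $\int e_i^2=1/2$. Therefore
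\[
 \int_0^1k_x(v,p)h^P(v|x)\dd v=1-u+a\sum_{z',i}\chi_{z'}(x)\psi_i(x_{s+1})\varphi_{\theta_{z',i}}(u)=D_\theta(x,p).
\]
The problem belongs to $\mathcal{I}_{\mathrm{val}}(s,1)$. Lemma~\ref{lem-peak} gives regret at least $cn_Q^{(s+3)/(s+4)}$, even when the source law is known.

\medskip\noindent\textbf{Step 4. Combining the bounds.}
The rate $\mathcal{R}$ is at most the sum of \eqref{eq-wang} and $n_Q^{(d_*+2)/(d_*+3)}$. Steps 1--3 therefore prove the theorem when $d_*\le d$. In the remaining case, $\mathcal{I}_{\mathrm{val}}(d,\tau)$ contains $\mathcal{I}_{\mathrm{val}}(d-1,\tau)$, for which Step 3 gives $cn_Q^{(d+2)/(d+3)}\ge c\mathcal{R}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rough}}

\begin{proof}
The upper bound in (i) is Theorem~\ref{thm-model}(i) with $\hat h=h^P$. It suffices to prove the lower bounds for label shift.

\medskip\noindent\textbf{Step 1. Rapidly oscillating selections.}
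Let $F$ be a large multiple of $24N$, and split $[0,1]$ into $F$ equal pieces. Each $\varphi_i'$ is constant on every piece. The Rademacher functions $r_i(u)=\operatorname{sign}\sin(2^iF\pi u)$, $i\ge1$, have mean zero and are orthonormal under the uniform law on every piece.

Suppose that $\sigma(x,u)$ and $\tilde w(u)$ take values in $[1/2,3/2]$, that $\sigma$ has the form $1+\sum_z\chi_z(x)\sigma_z(u)$, and that
\begin{equation}\label{eq-avg}
 \text{on every piece, $\sigma(x,\cdot)$ has average $1$ and $\tilde w\,\sigma(x,\cdot)$ has average $\rho_\theta(x,\cdot)$.}
\end{equation}
Define
\[
 D^P(x,p)=\int_{u(p)}^1\sigma(x,u)\dd u,\qquad D^Q(x,p)=\int_{u(p)}^1\tilde w(u)\sigma(x,u)\dd u.
\]
This is a label shift of order zero, with $w(v)=\tilde w(u(v))/2$ and $Z=1/2$. As $Z$ is constant and $P_X=Q_X$, it is a classical label shift. By \eqref{eq-avg},
\begin{equation}\label{eq-close}
 \|D^P-D_0\|_\infty\le3/F,\qquad\|D^Q-D_\theta\|_\infty\le3/F.
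\end{equation}
Both demands are $3$-Lipschitz in $p$. Both are affine in the $\chi_z(x)$. Comparing points with $\chi_z=1$ and points with all $\chi_z=0$ in \eqref{eq-close} bounds the coefficients by $a+6/F$. The demands are thus $1$-Lipschitz in $x$ for large $F$, and Assumption~\ref{ass-lip} holds.

\medskip\noindent\textbf{Step 2. A known source.}
Take $d'=1$, $N=2\vee\lceil n_Q^{1/4}\rceil$ and
\[
 \sigma(x,u)=1+\frac12\sum_{i=1}^N\psi_i(x_1)r_i(u),\qquad \tilde w(u)=1-2a\sum_{i=1}^N\varphi'_{\theta_i}(u)r_i(u).
\]
Injectivity of $\theta$ gives $|\tilde w-1|\le0.12$, and orthonormality gives \eqref{eq-avg}. The source does not depend on $\theta$. By Lemma~\ref{lem-peak}, every policy has regret at least $cn_Q^{3/4}$ against some $D_\theta$. By Lemma~\ref{lem-cont} and \eqref{eq-close}, replacing $D_\theta$ by $D^Q$ changes this regret by at most $9n_Q^2/F$. Taking $F$ large proves (i).

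\medskip\noindent\textbf{Step 3. A finite source.}
Take $d'=d$, $N=2\vee\lceil n_Q^{1/(d+3)}\rceil$ and
\[
 \sigma(x,u)=1+2\{\rho_\theta(x,u)-1\}r_1(u),\qquad\tilde w(u)=1+r_1(u)/2.
\]
Again \eqref{eq-avg} holds, and now the mechanism does not depend on $\theta$. Apply Lemma~\ref{lem-peak} to the problems with source demand $D_0$ and target demand $D_\theta$. Every policy has regret at least $cn_Q^{(d+2)/(d+3)}$ on one of them. By Lemma~\ref{lem-cont} and \eqref{eq-close}, passing to $(D^P,D^Q)$ changes the regret by at most $9n_Q(n_Q+n_P)/F$. Taking $F$ large proves (ii).
\end{proof}

\subsection{Auxiliary results}\label{app-lower-aux}

The first lemma is the standard argument of \cite{auer}, applied in each cell. Write $\theta^{-z}$ for $\theta$ with the peak of cell $z$ removed.

\begin{lemma}\label{lem-peak}
Let $n_Q\le N^{d'+3}$, and let the target demand be $D_\theta$. Suppose that the seller's source information is independent of the target consumers and has law $\mathbb{S}_\theta$. Suppose also that there are laws $\mathbb{S}_{\theta^{-z}}$ with $\mathrm{KL}(\mathbb{S}_{\theta^{-z}},\mathbb{S}_\theta)\le1/20$ for all $\theta$ and $z$. Then every policy has regret at least $4^{-d}n_Qa/8$ for some $\theta\in\Theta$.
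\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\Theta$. Fix $z$ and condition on the other entries of $\theta$. Then $\theta_z$ is uniform on a set $\Lambda$ of at least $N$ values. Let $\P_i$ be the law of the whole experiment when $\theta_z=i$, and $\P_0$ its law under $\theta^{-z}$. The price sets $J_i=\{p:\varphi_i(u(p))>0\}$ are disjoint.

The purchase probabilities under $\P_0$ and $\P_i$ differ only when $\chi_z(x)>0$ and $p\in J_i$. There they lie in $[1/3,2/3]$ and differ by at most $a$. Two such probabilities $y,y'$ satisfy
\begin{equation}\label{eq-kl}
 \mathrm{KL}\big(\mathrm{Bernoulli}(y),\mathrm{Bernoulli}(y')\big)\le\frac{(y-y')^2}{y'(1-y')}\le5a^2.
\end{equation}
By the chain rule,
\[
 \frac1{|\Lambda|}\sum_{i\in\Lambda}\mathrm{KL}(\P_0,\P_i)\le\frac1{20}+\frac{5a^2}N\sum_{t=1}^{n_Q}\P_0\{\chi_z(X_t)>0\}\le\frac1{20}+\frac{5a^2n_Q}{N^{d'+1}}\le\frac1{10}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between $\P_0$ and $\P_i$ is at most $1/4$. The covariate $X_t$ is independent of the past and has the same law in all the experiments. Hence
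\[
 \frac1{|\Lambda|}\sum_{i\in\Lambda}\P_i\{p_t\in J_i\mid\chi_z(X_t)=1\}\le\frac1{|\Lambda|}+\frac14\le\frac34.
\]
When $\chi_z(X_t)=1$, the best price earns at least $1/4+a/2$, and a price outside $J_{\theta_z}$ earns at most $1/4$. Summing over $z$ and $t$ shows that the regret averaged over $\theta$ is at least $n_Q\cdot4^{-d}\cdot(1/4)\cdot(a/2)$.
\end{proof}

\begin{lemma}\label{lem-cont}
Consider two problems with the same $Q_X$ and $\mu$. Suppose that their target demands differ by at most $\epsilon_Q$ and their source demands by at most $\epsilon_P$ in the supremum norm. Then the regrets of any policy differ by at most $2n_Q\epsilon_Q+n_Q(n_Q\epsilon_Q+n_P\epsilon_P)$.
\end{lemma}

\begin{proof}
Use the same covariates, source prices and policy randomness in both problems. Generate each purchase by comparing the demand with a common uniform variable. The two histories coincide except with probability at most $n_Q\epsilon_Q+n_P\epsilon_P$. When they coincide, the regrets differ by at most $2\epsilon_Q$ per round. Otherwise they differ by at most $n_Q$ in total.
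\end{proof}

\end{document}
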